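# Speed planning for travel time and energy: a characterization of exactness, and global optimization without it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ardizzoni, Consolini, Laurini and Locatelli gave sufficient conditions for the exactness of a second order cone relaxation of a non-convex speed planning problem. We replace them by a necessary and sufficient condition: an explicit test with $O(n^2)$ operations, where $n$ is the number of grid points, decides whether the relaxation is exact from every starting state. We then construct feasible instances whose set of global minimizers is disconnected. They answer those authors' open question in the negative, and no bound tightening closes their relaxation gap. Finally, under a Slater-type condition and with no restriction on the slopes, we show that a feasible profile within $\varepsilon$ of the global optimum can be computed in time polynomial in the input size, one physical ratio and $\log(1/\varepsilon)$.

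## 1 Introduction

A vehicle on a fixed road can save energy by arriving later, and a speed planner has to settle this trade-off. Following [1], we sample the road at $n$ points with spacing $h$ and consider

$$\min_{w,F}\ \sum_{k=1}^{n-1}h\Big(\lambda\max\{\eta F_k,F_k\}+\frac1{\sqrt{w_k}}\Big)\tag{1}$$

subject to

$$\ell_k\le w_k\le u_k\qquad(k\le n),\tag{2}$$

$$|F_k|\le Mg\mu\qquad(k<n),\tag{3}$$

$$F_k\sqrt{w_k}\le P\qquad(k<n),\tag{4}$$

$$\tfrac Mh(w_{k+1}-w_k)=-\Gamma w_k+F_k-Mg(\sin\alpha_k+c)\qquad(k<n),\tag{5}$$

$$w_1=w_{\rm init}.\tag{6}$$

The unknowns are the squared speeds $w_k$ and the traction or braking forces $F_k$. The vehicle has mass $M>0$, maximum power $P>0$, drag coefficient $\Gamma\ge0$, rolling resistance $c\ge0$, friction coefficient $\mu>0$ and regeneration efficiency $\eta\in[0,1]$. The slope angles are $\alpha_k$, gravity is $g$, and $\lambda\ge0$ is the price of energy. Only the power constraint (4) is non-convex.

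We allow any bounds $0\le\ell_k\le u_k<\infty$. The problem of [1] is the case $\ell=0$, while general bounds also cover a prescribed final speed and the output of bound tightening. A *feasible* profile is understood to have finite cost, so $w_k>0$ for $k<n$.

### 1.1 Literature Review

#### 1.1.1 Convex relaxations

Reference [1] relaxes (1)–(6) to a Second Order Cone Program (SOCP). For small $h$, it proves exactness when the vehicle can sustain either the speed limit or, up to $O(h)$, a critical speed on every relevant slope [1, Propositions 3.6 and 3.7]. Its only inexact instance is infeasible, and it asks whether feasibility implies exactness [1, Question 3.9].

The closest later works are [2, 3]. Under their assumptions, they show that the feasible set is a lattice and that a convex relaxation becomes exact after feasibility-based bound tightening. Reference [3] also gives an approximate dynamic program of complexity $O(n^2)$. These two papers are summarized from memory, and no proof below depends on them. The lattice structure of minimum-time planning appears in [4]. Exact relaxations of related models are studied in [5, 6].

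#### 1.1.2 Optimal control and dynamic programming

Selecting traction, coasting or braking by the value of an adjoint variable is classical in train control [7]. Our test is a discrete recursion of that kind.

For non-convex path parameterization, the recent method of [8] has a convergence guarantee to Karush–Kuhn–Tucker points. Approximation schemes for scalar-state dynamic programs, such as [9], are polynomial in $1/\varepsilon$. Our algorithm borrows backward reachable intervals [10], monotone optimal policies [11] and adaptive piecewise polynomial approximation [12].

### 1.2 Statement of contribution

1. We characterize exactness from all starting states by an explicit test (Theorem 3.3). It applies to arbitrary bounds, tightened or not, and contains both criteria of [1] (Corollary 3.4 and Remark 3.5). Passing it at $\lambda=0$ certifies every $\lambda$ and $\eta$.
2. We show that the problem has no hidden convexity in general, however small $h$ is (Theorem 3.6). Thus results of the type in [1–3] must restrict the data.
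3. We show that the global optimum can nevertheless be approximated with polynomial dependence on $\log(1/\varepsilon)$, without any exactness condition (Theorem 3.11).

#### 1.2.1 Paper organization

Section 2 rewrites the problem and its relaxation. Section 3 proves the three results in the order above. Section 4 gives examples, and Section 5 concludes.

## 2 Convex relaxation of Problem (1)–(6)

Set

$$\gamma=\frac\Gamma M,\quad a=1-h\gamma,\quad A=g\mu,\quad p=\frac PM,\quad r_k=g(\sin\alpha_k+c),\quad \Lambda=\lambda M,\quad D=(1-\eta)\Lambda .$$

The critical squared speed of [1] is $\bar w=(p/A)^2$. The largest traction per unit mass at squared speed $x$ is $\varphi(x)=p/\sqrt{\max\{x,\bar w\}}$. One step of coasting, full braking or full traction sends $x$ to

$$C_k(x)=ax-hr_k,\qquad B_k(x)=C_k(x)-hA,\qquad U_k(x)=C_k(x)+h\varphi(x).$$

Throughout the paper we assume

$$\rho:=a-\frac{hA}{2\bar w}>0.\tag{7}$$

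The step condition of [1] requires $a\bar w>hg(1+c)$, so it implies (7) whenever $\mu\le2$.

Let $U_k'$ denote the right derivative. It equals $a$ for $x<\bar w$ and $a-hp/(2x^{3/2})$ for $x\ge\bar w$. Hence $B_k,C_k,U_k$ are increasing, with slopes in $[\rho,a]\subset(0,1]$.

Define

$$G(x)=h(x^{-1/2}+\gamma\Lambda x),\qquad J_k(x,y)=G(x)+D\,(C_k(x)-y)^+ .$$

We have $hF_k/M=w_{k+1}-C_k(w_k)$ and $\Lambda\max\{\eta z,z\}=\Lambda z+D(-z)^+$. After telescoping and dropping a constant, Problem (1)–(6) becomes

$$\min\ J(w):=\sum_{k<n}J_k(w_k,w_{k+1})+\Lambda w_n\quad\text{s.t. (2), (6),}\ \ B_k(w_k)\le w_{k+1}\le U_k(w_k).\tag{8}$$

The SOCP of [1] drops (4) and replaces $w_k^{-1/2}$ in (1) by a variable $t_k\ge\max\{w_k^{-1/2},F_k/P\}$. For $y\le C_k(x)+hA$,

$$\max\Big\{\frac h{\sqrt x},\frac{y-C_k(x)}p\Big\}=\frac h{\sqrt x}+\frac{(y-U_k(x))^+}p.\tag{9}$$

Eliminating $t_k$ therefore gives the convex problem

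$$\min\ J(w)+\frac1p\sum_{k<n}(w_{k+1}-U_k(w_k))^+\quad\text{s.t. (2), (6),}\ \ B_k(w_k)\le w_{k+1}\le C_k(w_k)+hA.\tag{10}$$

Both problems have compact sublevel sets, so each attains its minimum when feasible.

## 3 Main results

**Question 3.1.** For which roads is (10) exact, and can (8) still be solved globally on the others?

### 3.1 Exactness conditions

Assume that (10) is feasible. The *tail problem from $(k,x)$* is (10) on the positions $k,\dots,n$, with initial condition $w_k=x$. Its value $Z_k(x)\in\mathbb R\cup\{+\infty\}$ is a closed convex function whose domain is nonempty and bounded.

We call the relaxation *uniformly exact* if every optimal solution of every feasible tail problem satisfies (4). This is the property needed for replanning during a trip. It is also what the criteria of [1] provide, since they do not involve $w_{\rm init}$ and are inherited by tails.

On the domain of $Z_k$, let $s_k$ be minus its right derivative. Put $s_k=+\infty$ to the left of the domain, and $s_k=-\infty$ at its right end and beyond. If $m_k(t)$ is the least minimizer of $Z_k(y)+ty$, then

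$$s_k(x)\le t\iff x\ge m_k(t).\tag{11}$$

Let $I=\{i<n:u_i>\bar w\}$ and $\bar w_i=\max\{\bar w,\ell_i\}$. The decisive inequalities are

$$s_{i+1}(U_i(\bar w_i))\le1/p,\qquad i\in I.\tag{12}$$

They say that the marginal value of speed after a full-power step never exceeds what (10) charges for violating the power constraint.

**Proposition 3.2.** *Let $k<n$, and suppose that (12) holds for all $i\in I$ with $i\ge k$. Then:*

*(i) all optimal solutions of feasible tail problems from position $k$ satisfy (4);*

*(ii) $Z_k$ is strictly convex on its domain;*

*(iii) for $x>0$ with $\ell_k\le x<u_k$,*

$$s_k(x)+G'(x)=U_k'(x)\max\{s^U,0\}+a\min\big\{0,\max\{s^C,\min\{-D,s^B\}\}\big\},\tag{13}$$

*where $s^U\le s^C\le s^B$ are the values of $s_{k+1}$ at $U_k(x)$, $C_k(x)$, $B_k(x)$.*

**Proof.** We use backward induction on $k$. Put $\hat Z(y)=Z_{k+1}(y)+y/p$. If $k\in I$, then by (12) the point $U_k(\bar w_k)$ is not to the left of the domain of $\hat Z$, and $\hat Z$ is nondecreasing from that point on. It is strictly increasing there while finite, by (ii) if $k+1<n$, and because its slope is $\Lambda+1/p$ if $k+1=n$.

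Consider a relaxed step from $x$ to $y>U_k(x)$ with finite total cost. Then $x>\bar w$, so $k\in I$ and $U_k(x)\ge U_k(\bar w_k)$. Stepping to $U_k(x)$ instead, and continuing optimally, is strictly cheaper. With the induction hypothesis this proves (i). It also gives, for positive $x\in[\ell_k,u_k]$,

$$Z_k(x)=G(x)+\min_{B_k(x)\le y\le U_k(x)}\big\{D(C_k(x)-y)^++Z_{k+1}(y)\big\}.$$

Let $y_0=m_{k+1}(0)$ and $y_1=m_{k+1}(-D)\ge y_0$. The expression in braces is convex in $y$ and is minimized over $\mathbb R$ by the median of $y_0,C_k(x),y_1$. Projecting that point on $[B_k(x),U_k(x)]$ yields five cases.

| Region | Minimizer | $s_k(x)+G'(x)$ |
|---|---|---|
| $U_k(x)<y_0$ | $U_k(x)$ | $U_k'(x)s^U$ |
| $C_k(x)<y_0\le U_k(x)$ | $y_0$ | $0$ |
| $y_0\le C_k(x)<y_1$ | $C_k(x)$ | $as^C$ |
| $B_k(x)<y_1\le C_k(x)$ | $y_1$ | $-aD$ |
| $y_1\le B_k(x)$ | $B_k(x)$ | $as^B$ |

Each region contains a right neighbourhood of each of its points. The last column therefore follows from the chain rule when $Z_k(x)$ is finite.

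An infinite value can occur only in the first or last region. In the first, $U_k(x)$ and $x$ then lie to the left of the respective domains. In the last, $B_k(x)$ and $x$ lie to their right. The table remains valid in both cases, and by (11) it is equivalent to (13).

For (ii), split the regions further at $\bar w$. On each resulting interval $Z_k-G$ is convex, except possibly in the first region with $x>\bar w$. There $G-U_k/p$ is affine, so $Z_k$ is an affine function plus $\hat Z\circ U_k$. This composition is strictly convex, because $U_k$ is strictly convex and $\hat Z$ is convex and strictly increasing. Since $G$ is also strictly convex, the convex function $Z_k$ is affine on no interval. ∎

Formula (13) can be run forwards, which lets us check (12) without solving any optimization problem.

**Test $i$**, for $i\in I$. Start from $(k,x,t)=(i+1,\,U_i(\bar w_i),\,1/p)$ and repeat:

1. If $x\ge u_k$, accept.
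2. If $x<\ell_k$, or if $k<n$ and $x\le0$, reject.
3. If $k=n$, accept if $t\ge-\Lambda$ and reject otherwise.
4. Put $\tau=t+G'(x)$ and replace $(k,x,t)$ by

$$\begin{cases}(k+1,\ U_k(x),\ \tau/U_k'(x))&\text{if }\tau\ge0,\\ (k+1,\ C_k(x),\ \tau/a)&\text{if }-aD\le\tau<0,\\ (k+1,\ B_k(x),\ \tau/a)&\text{if }\tau<-aD.\end{cases}$$

Together, the tests use $O(n^2)$ arithmetic operations, comparisons and square roots.

**Theorem 3.3.** *If (10) is feasible, the following are equivalent:*

*(a) the relaxation is uniformly exact;*

*(b) every feasible tail problem has at least one optimal solution satisfying (4);*

*(c) Test $i$ accepts for every $i\in I$.*

*If they hold for $(\lambda,\eta)$, they hold for every $(\tilde\lambda,\tilde\eta)$ with $\tilde\lambda\ge\lambda$ and $(1-\tilde\eta)\tilde\lambda\ge(1-\eta)\lambda$.*

**Proof.** By Proposition 3.2, (12) implies (a). Clearly (a) implies (b).

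*(b) implies (12).* Suppose that (12) fails at $i$, so that $y^*:=m_{i+1}(1/p)>U_i(\bar w_i)$. Define $x^\circ$ by $C_i(x^\circ)+hA=y^*$. Let $x$ be the point of $[\bar w_i,u_i]$ nearest to $x^\circ$, moved slightly to the right if it equals $\bar w$. Put $\hat y=\min\{y^*,C_i(x)+hA\}$.

We have $U_i(x)<\hat y$. Indeed, $U_i(x)<C_i(x)+hA$ because $x>\bar w$, and this settles the case $x\le x^\circ$. If $x>x^\circ$, then $x$ is equal or close to $\bar w_i$, so $U_i(x)<y^*$ as well.

Moreover, $Z_{i+1}(\hat y)$ is finite. This is clear if $\hat y=y^*$. Otherwise $x=u_i$, and $w_{i+1}\le\hat y<y^*$ for any feasible point $w$ of (10).

From $(i,x)$, a step to $y$ followed by an optimal tail costs at least

$$G(x)+(y-U_i(x))/p+Z_{i+1}(y),$$

with equality at $y=\hat y$. As $\hat y\le y^*$, this expression is strictly larger at every $y<\hat y$. So every optimal solution from $(i,x)$ violates (4), and (b) fails.

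*(12) is equivalent to (c).* Suppose that (12) holds at all indices of $I$ greater than $i$. At Step 4 of Test $i$, formula (13) shows that $s_k(x)\le t$ is equivalent to

$$s^U\le\tau/U_k'(x),\qquad s^C\le\tau/a,\qquad s^B\le\tau/a$$

in the three respective cases. Step 4 thus preserves the truth value of "$s_k(x)\le t$". Steps 1–3 evaluate it, since $s_k(x)$ is then $-\infty$, $+\infty$ and $-\Lambda$, respectively. Hence Test $i$ accepts exactly when (12) holds at $i$. Descending induction over $I$ gives the equivalence.

*Monotonicity.* Let $\tilde s_k$ correspond to $(\tilde\lambda,\tilde\eta)$. Then $\tilde s_n\le s_n$. If $\tilde s_j\le s_j$ for all $j>k$, the new parameters satisfy (12) for $i\ge k$, so (13) holds for both sets of parameters. The value of $s_k(x)$ given by (13) is nondecreasing in $s^U,s^C,s^B$ and nonincreasing in $\Lambda$ and $D$. Outside the range of (13), $s_k$ and $\tilde s_k$ have the same infinite value. Hence $\tilde s_k\le s_k$ for every $k$, and (12) persists. ∎

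The test also yields a criterion in closed form. Put

$$w^\dagger=\Big(\frac p{2\gamma(1+\lambda P)}\Big)^{2/3},\qquad w^\dagger=\infty\ \text{ if }\gamma=0.$$

**Corollary 3.4.** *Let (10) be feasible and let $\min\{\bar w,w^\dagger\}\le v\le\bar w$. The relaxation is uniformly exact if, for all $k<n$ with $u_k>v$,*

$$\gamma v+r_k\le A\qquad\text{and}\qquad U_k(\max\{v,\ell_k\})\ge\ell_{k+1}.$$

*For $\ell=0$ the second inequality follows from the first.*

**Proof.** The first inequality says that $U_k(v)\ge v$. We claim that every test maintains $x\ge\max\{v,\ell_k\}$ and $t\ge1/p$, and therefore accepts. Both hold initially. At Step 4 we have $u_k>v$ and

$$p\tau\ge1+h\gamma\lambda P-\frac{hp}{2x^{3/2}}\ge U_k'(x).$$

The last inequality is immediate for $x\ge\bar w$, and follows from $x\ge w^\dagger$ otherwise. So the first branch is taken, and both properties persist. ∎

**Remark 3.5.** The case $v=\bar w$, $\ell=0$ contains both criteria of [1]. For $i\in I$, they require $\gamma x+r_i\le p/\sqrt x$, at $x=u_i$ and at $x=(\bar w+hr_i)/a$ respectively. If $\gamma\bar w+r_i>A$, both points exceed $\bar w$. Then $\gamma x+r_i>A>p/\sqrt x$, and both criteria fail.

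### 3.2 Counterexample

We now show that inexactness can be intrinsic to the problem. The road consists of a long, nearly level approach followed by a climb on which the vehicle almost stalls.

**Theorem 3.6.** *Fix a vehicle with $0<\gamma\bar w<A$, $\mu<1$ and $c\le1$. Fix any $h$ satisfying (7), any $\eta\in[0,1]$ and any $\lambda\ge2/P$. There is a feasible instance of (1)–(6), with $\ell=0$ and a constant speed limit, whose set of global minimizers is disconnected.*

*This set is therefore not a continuous image of the solution set of any convex program. Moreover, the value of (10) is strictly below that of (8), even after adding any convex constraints on $w$ satisfied by all minimizers of (8).*

**Proof.** *Construction.* Let $\hat w=(p/\gamma)^{2/3}>\bar w$, so that $\varphi(\hat w)=\gamma\hat w$. Put $\beta=U_k'(\hat w)=1-\frac32h\gamma\in(0,1)$. Then

$$pG'(\hat w)=h\gamma(\lambda P-\tfrac12)\ge1-\beta,\qquad U_k''(\hat w)=pG''(\hat w).\tag{14}$$

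Fix numbers $\hat w=y_0>y_1>\dots>y_{q-1}>0$, all different from $\bar w$, such that $y_{q-1}$ and all consecutive differences are at most $h(g-A)$. Fix $0<z_0<\min\{y_{q-1},hA/2\}$.

The instance depends on a large integer $m$ and on a parameter $z\in[0,z_0]$. Put $y_q=z$, $N=m+2+q$ and $n=N+1$, and let

$$r_k=0\ \ (k\le m+1),\qquad r_{m+2+j}=\varphi(y_j)-\gamma y_j+\frac{y_j-y_{j+1}}h\ \ (0\le j<q),\qquad r_N=\frac A2.$$

These numbers lie in $[0,g]$, so they come from slope angles. Choose $w_{\rm init}\in(\hat w,\hat w/a)$, which gives $C_1(w_1)<\hat w<U_1(w_1)$. Choose a constant speed limit above $w_{\rm init}$. It is never active, since $U_k(w_{\rm init})\le w_{\rm init}$.

Let $x_2(\xi)=\xi$ and $x_{k+1}(\xi)=U_k(x_k(\xi))$. For $\xi=\hat w$, this trajectory stays at $\hat w$ up to position $m+2$ and then visits $y_1,\dots,y_q$. Also $U_N\ge hA/2$ on $[0,\infty)$. Hence full traction from $w_{\rm init}$ is feasible for every $z$. Define

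$$\Phi_j(\xi)=\sum_{k=2}^jG(x_k(\xi)).$$

*Step 1: the two extreme parameters.* For $z=0$, every feasible profile has $w_2>\hat w$, since otherwise $w_N\le0$.

For any $z$, a minimizer has $w_n<U_N(w_N)$, since otherwise lowering $w_n$ reduces the cost. Let $w$ be a minimizer with $w_2\ge\hat w$, and let $j\in[2,N]$ be the first index with $w_{j+1}<U_j(w_j)$. Replace $w_2,\dots,w_j$ by $x_2(\xi),\dots,x_j(\xi)$, with $\xi$ slightly below $w_2$. This preserves feasibility and increases no braking term. Hence the left derivative of $\Phi_j$ at $w_2$ is at most $0$.

The terms with $k\le m+2$ contribute at least $G'(\hat w)>0$ to this derivative. If $j<N$ or $z=z_0$, each of the at most $q$ other terms has $x_k\ge z_0$ and contributes at least $-|G'(z_0)|a^m$. For large $m$, independently of $z$, this is a contradiction. Thus $j=N$ and $z\ne z_0$. In particular, for $z=z_0$ every minimizer has $w_2<\hat w$.

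*Step 2: for large $m$ and every $z$, no minimizer has $w_2=\hat w$.* Otherwise such minimizers exist along a sequence $m\to\infty$, with parameters $z=z_m>0$. By Step 1, $w_k=x_k(\hat w)$ for $2\le k\le N$. Since $C_N(z)<0$, we have $w_n=0$. The first and last steps both use partial traction, so $\xi$ can be moved in both directions. Therefore

$$\Phi_N'(\hat w)=0,\qquad\Phi_N''(\hat w)\ge0.\tag{15}$$

Write $d_k=x_k'(\hat w)$ and $\nu_k=x_k''(\hat w)/d_k$. The chain rule gives $\nu_{k+1}=\nu_k+d_k\,(U_k''/U_k')(w_k)$. Hence, for $0\le i\le m$,

$$d_{2+i}=\beta^i,\qquad\nu_{2+i}=\nu(1-\beta^i),\qquad\text{where }\nu=\frac{pG''(\hat w)}{\beta(1-\beta)}.$$

For $m+2\le k\le N$ we have $d_k=\Theta(\beta^m)$ and $\nu_k=\nu+O(\beta^m)$, uniformly in $z$.

The equation $\sum_kG'(w_k)d_k=0$ shows that $G'(z)d_N$ is bounded. So $z^{-3/2}=O(\beta^{-m})$, and $G''(z)d_N^2=O(\beta^{m/3})$. Consequently, the terms with $k>m+2$ vanish in the following limit:

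$$\Phi_N''(\hat w)-\nu\Phi_N'(\hat w)=\sum_{k=2}^N\big[G''(w_k)d_k^2+G'(w_k)d_k(\nu_k-\nu)\big]\ \longrightarrow\ \frac{G''(\hat w)-\nu G'(\hat w)}{1-\beta^2}.$$

By (14), $\nu G'(\hat w)\ge G''(\hat w)/\beta$. The limit is negative, contradicting (15).

*Step 3: a tie.* Fix a large $m$. The optimal value is upper semicontinuous in $z$. Indeed, after a small change of $z$, a feasible profile is repaired by shifting $w_N$ by the same amount and projecting $w_n$ on its admissible interval. By lower semicontinuity of $J$, limits of minimizers are minimizers.

By compactness, the parameters admitting a minimizer with $w_2\ge\hat w$ form a closed set. So do those admitting one with $w_2\le\hat w$. These sets cover $[0,z_0]$ and are nonempty by Step 1, so they meet. At a common parameter, Step 2 shows that there are minimizers $w,w'$ with $w_2<\hat w<w_2'$, and none with $w_2=\hat w$. The optimal set is disconnected.

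*Step 4: the gap.* If the relaxed value equalled that of (8), the segment from $w$ to $w'$ would be optimal for the relaxation. Each convex term (9) would then be affine on it.

Suppose $w_k\ne w_k'$. At the endpoints the term equals $h/\sqrt x$, which lies strictly below the chord at the midpoint. The affine function $(y-C_k(x))/p$ must therefore meet the chord at the midpoint, and hence everywhere. So both profiles use full power at step $k$, and $w_{k+1}\ne w'_{k+1}$. Induction from $k=2$ gives $w_n=U_N(w_N)$, which Step 1 excluded. ∎

### 3.3 Global solution without exactness

Let the data of (8) be rational, with total bit size $S\ge n$. Put

$$W=\max_ku_k,\qquad R=\frac W{\rho\,h\,\varphi(W)}.$$

For a fixed vehicle and top speed, $R=O(1/h)$ as $h\to0$. It does not depend on the slopes, on $\lambda$ or on $n$.

We are given an accuracy $\varepsilon$ and a margin $\omega$, both negative powers of $2$. We assume that some feasible profile $z$, which need not be known, satisfies

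$$z_k\ge\omega,\qquad z_{k+1}\le U_k(z_k)-\omega\qquad(k<n).\tag{16}$$

For $\ell=0$, a margin exists as soon as some feasible $w$ has $U_{n-1}(w_{n-1})>0$. It suffices to take $z_1=w_1$ and $z_{k+1}=\min\{w_{k+1},U_k(z_k)-\omega\}$ with $\omega$ small.

In this section, *polynomial* and "poly" mean bounded by a fixed polynomial in $S$, $R$, $\log(1/\omega)$ and $\log(1/\varepsilon)$. We will show that the value functions, though non-convex, have short piecewise polynomial approximations, and then compute them.

All terms of $J$ are nonnegative, and

$$J(z)\le\bar J:=n(h/\omega+h\gamma\Lambda W+DhA)+\Lambda W.$$

So $z$ and all minimizers satisfy $w_k\ge\omega_0:=(h/\bar J)^2$ for $k<n$. We may therefore assume $\ell_k\ge\omega_0$ for $k<n$. Then $J$ and its tail sums are Lipschitz in the maximum norm, with constant $L=1+n(h\omega_0^{-2}+3\Lambda)$.

**Proposition 3.7.** *One can compute in polynomial time rational intervals $X_k\subset[\ell_k,u_k]$, with $w_{\rm init}\in X_1$, such that*

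$$Y_k(x):=X_{k+1}\cap[B_k(x),U_k(x)]\ne\emptyset\qquad(x\in X_k),$$

*and such that imposing $w_k\in X_k$ raises the optimal value by at most $\varepsilon/2$.*

**Proof.** Let $\delta=\min\{\omega,\varepsilon\rho^n/(2nL)\}$. Define $X_k=[\ell'_k,u'_k]$ by $X_n=[\ell_n,u_n]$ and

$$u_k'=\min\{u_k,B_k^{-1}(u'_{k+1})\},\qquad\ell'_k=\max\{\ell_k,\ \delta\lceil U_k^{-1}(\ell'_{k+1})/\delta\rceil\}.$$

The rounding is computed by bisection. By (16) and backward induction, $z_k\in X_k$. For $x\in X_k$ we have $B_k(x)\le u'_{k+1}$ and $U_k(x)\ge\ell'_{k+1}$, so $Y_k(x)$ is nonempty.

The map $U_k^{-1}$ is $\rho^{-1}$-Lipschitz. Backward induction therefore shows that a minimizer $w^*$ satisfies $\ell'_k-\Delta\le w_k^*\le u'_k$, where $\Delta=n\delta\rho^{-n}$. Put $w_1=w_1^*$, and let $w_{k+1}$ be the projection of $w^*_{k+1}$ on $Y_k(w_k)$. Since $B_k$ and $U_k$ are 1-Lipschitz, induction gives $|w_k-w_k^*|\le\Delta$. The loss is at most $L\Delta\le\varepsilon/2$. ∎

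Define the value functions on these intervals by

$$V_n(x)=\Lambda x,\qquad V_k(x)=\min_{y\in Y_k(x)}\{J_k(x,y)+V_{k+1}(y)\}.\tag{17}$$

The endpoints of $Y_k(x)$ are nondecreasing and 1-Lipschitz in $x$. The same projection argument shows that $V_k$ is $L$-Lipschitz.

A *word* from $k$ to $j$, where $k\le j\le n$, is a sequence $\sigma=(\sigma_k,\dots,\sigma_{j-1})$ with $\sigma_i\in\{B_i,C_i,U_i\}$. Its trajectory is $x_k(\xi)=\xi$, $x_{i+1}(\xi)=\sigma_i(x_i(\xi))$. Its *domain* is the compact interval of those $\xi$ for which all $x_i(\xi)$ lie in $X_i$.

There are exponentially many words, but few of them matter. For the analysis only, add $\theta\sum_iw_i$ to the objective, with $\theta\ge0$, and call the resulting value functions $V_k^\theta$. Let $\pi_k(x)$ be the greatest minimizer in their recursion. A word is *used* if some trajectory of the policy $\pi$ starting in $X_k$ follows it.

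**Proposition 3.8.** *For every $\theta$ and $k$, at most $n(1+nR)$ words from $k$ are used.*

**Proof.** First, each $\pi_i$ is nondecreasing, by the usual exchange argument [11]. Suppose $x<x'$ but $y=\pi_i(x)>y'=\pi_i(x')$. Then $y'\in Y_i(x)$ and $y\in Y_i(x')$. Convexity of the positive part gives

$$J_i(x,y')+J_i(x',y)\le J_i(x,y)+J_i(x',y').$$

So $y$ is also optimal at $x'$, a contradiction. Hence any two policy trajectories from position $k$ are ordered componentwise.

For each used word that is not a proper prefix of another used word, choose a policy trajectory following it. Two such words $\sigma,\sigma'$ differ at some step $i$. If their trajectories are $w\le w'$, then

$$h\varphi(W)\le|\sigma_i(w_i)-\sigma_i'(w_i)|\le|w_{i+1}-w'_{i+1}|+|w_i-w_i'|\le\sum_{l\ge k}(w_l'-w_l).$$

The coordinate sums lie in $[0,nW]$, so there are at most $1+nR$ such words. Each has at most $n$ prefixes. ∎

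**Proposition 3.9.** *The domain of any word is a union of polynomially many closed intervals, called cells, with the following property. Each cell has a left endpoint $\xi_0$ and a radius $\kappa\ge2^{-\rm poly}$, and its length is at most $\kappa/4$. On the cell, the functions $x_i$, and $G\circ x_i$ for $i<n$, agree with functions that are holomorphic and bounded by $2^{\rm poly}$ on $|\zeta-\xi_0|\le\kappa$. These extensions satisfy $x_i'(\xi_0)>0$.*

**Proof.** Cut the domain at the at most $n$ points where some $x_i$ equals $\bar w$. On a resulting interval $[\xi_-,\xi_+]$, each step is either affine with slope $a$, or is $T(x)=ax+hpx^{-1/2}-hr_i$ applied at $x\ge\bar w$.

Put $\delta_0=\rho\bar w/(18n)$. By (7), $hp<2\bar w^{3/2}$. So for $x\ge\bar w$ and complex $\zeta$ with $|\zeta-x|\le\delta_0$,

$$|T''(\zeta)|\le\frac9{\bar w},\qquad|T'(\zeta)-T'(x)|\le\frac\rho{2n}\le\frac{T'(x)}{2n}.$$

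Fix $\xi_0\in[\xi_-,\xi_+]$, and write $d_i=x_i'(\xi_0)\in(0,1]$ for the derivatives of these formulas. Since $(1\pm\frac1{2n})^n\in[\frac12,2]$, induction along the word shows that $x_i$ is holomorphic on $|\zeta-\xi_0|\le\delta_0/2$, with

$$\tfrac12d_i|\zeta-\xi_0|\le|x_i(\zeta)-x_i(\xi_0)|\le2d_i|\zeta-\xi_0|.\tag{18}$$

Let $\Delta=\min\{\delta_0/2,\xi_0-\xi_-\}$. For $i<n$ we have $x_i(\xi_0-\Delta)\ge\omega_0$, so (18) gives $x_i(\xi_0)\ge d_i(\Delta+\omega_0)/2$. Set

$$\kappa=\tfrac18\min\{\delta_0/2,\ \xi_0-\xi_-+\omega_0\}.$$

On the disc of radius $\kappa$, (18) now gives $|x_i(\zeta)-x_i(\xi_0)|\le x_i(\xi_0)/2$. Thus $\operatorname{Re}x_i(\zeta)\ge\omega_0/2$, and $G\circ x_i$ has the required extension.

Start at $\xi_0=\xi_-$ and advance repeatedly by $\kappa/4$. Each move either has length $\delta_0/64$ or multiplies $\xi_0-\xi_-+\omega_0$ by $33/32$. Since $\bar w>hA/2$, we have $W/\delta_0\le36nR$. So polynomially many moves reach $\xi_+$. ∎

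Fix $e=\varepsilon/(6n\,16^n)$, and note that $\log(1/e)$ is polynomial.

**Proposition 3.10.** *There are polynomial bounds $K$ and $d$ such that each $X_k$ contains at most $K$ exceptional points with the following property. On every subinterval avoiding them, $V_k$ is uniformly within $e$ of a polynomial of degree at most $d$.*

**Proof.** For $0\le\theta\le\theta_0:=e/(2nW)$ we have $|V_k^\theta-V_k|\le e/2$. We choose a suitable $\theta$ and approximate $V_k^\theta$.

*Few critical points.* For a word from $k$ to $j$, and for $b\in\{0,-D\}$ and $b'\in\{0,aD,\Lambda\}$, put

$$\Psi(\xi)=\sum_{i=k}^{\min\{j,n-1\}}G(x_i(\xi))+\theta\sum_{i=k}^jx_i(\xi)+b\,\xi+b'x_j(\xi).$$

On each cell, the derivative $\Psi'(\xi_0)$ of the holomorphic extension is affine in $\theta$, with slope at least $1$. The cells do not depend on $\theta$. The total number $N_0$ of choices of word (used or not), cell, $b$ and $b'$ is at most $2^{\rm poly}$.

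For each choice, the values of $\theta$ with $|\Psi'(\xi_0)|<\theta_0/(4N_0)$ have measure at most $\theta_0/(2N_0)$. Fix $\theta\in[0,\theta_0]$ outside all these sets.

By Cauchy's estimate, $|\Psi'|\le2^{\rm poly}$ on the disc of radius $\kappa/2$. By Jensen's formula, the number of zeros of $\Psi'$ in the disc of radius $\kappa/4$ is at most

$$\log_2\Big(\max_{|\zeta-\xi_0|\le\kappa/2}|\Psi'(\zeta)|\Big/|\Psi'(\xi_0)|\Big),$$

which is polynomial. For every used word from $k$, *mark* in $X_k$ the endpoints of its cells and all these zeros within the cells. By Proposition 3.8, polynomially many points are marked.

*Free steps end at marked points.* Call step $i$ of a policy trajectory $w$ *free* if $w_{i+1}\notin\{B_i(w_i),C_i(w_i),U_i(w_i)\}$. After a free step, let $\sigma$ be the longest word that $w$ follows from $i+1$. It is used, and it ends either at $n$ or just before another free step.

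Move $\xi=w_{i+1}$ slightly within the domain of $\sigma$, follow $\sigma$, and leave all other coordinates fixed. The adjacent free steps remain feasible and keep the signs of their forces. The braking terms inside $\sigma$ are constant. So the cost varies exactly as one of the functions $\Psi$. By optimality, $w_{i+1}$ is a cell endpoint or a zero of $\Psi'$, and is therefore marked.

*The envelope.* It follows that $V_k^\theta(\xi)$ is the least cost among polynomially many candidates. A candidate follows a used word to its end $j$. If $j<n$, it then steps to a marked point $y\in X_{j+1}$ and pays $V^\theta_{j+1}(y)$.

By monotonicity, each candidate is feasible on an interval of $\xi$. Cut this interval at the cell endpoints and where $C_j(x_j(\xi))=y$. On each part, the cost is a constant plus a function $\Psi$. Its Taylor polynomial of degree $d$ at $\xi_0$ has error at most $2^{\rm poly}4^{-d}$, which is below $e/2$ for a polynomial $d$.

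Declare exceptional the endpoints of all these parts and the crossing points of any two distinct Taylor polynomials. Their number is polynomial. Between them, the lower envelope of the approximations is a single polynomial, within $e/2$ of $V_k^\theta$. ∎

The algorithm does not need to find $\theta$, the words or the marked points. It uses polynomial-time linear programming and two standard facts.

- **Real algebraic decision** [13]. A first-order sentence over the reals with a fixed number of variables can be decided in time polynomial in its length, its degrees and the bit size of its rational coefficients.
- **Markov's inequality.** A polynomial $Q$ of degree at most $d$ on an interval $E$ satisfies $\|Q'\|_\infty\le2d^2\|Q\|_\infty/|E|$. Hence $\|Q\|_\infty$ is at most twice the maximum of $|Q|$ over $2d^2+1$ equally spaced nodes that include the endpoints.

**Theorem 3.11.** *Under (7) and (16), for arbitrary slopes and bounds, a deterministic algorithm returns a rational, exactly feasible solution of (1)–(6) whose cost is within $\varepsilon$ of the global minimum. Its number of bit operations is polynomial in $S$, $R$, $\log(1/\omega)$ and $\log(1/\varepsilon)$.*

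**Proof.** We construct rational piecewise polynomials $Q_k$ with $|Q_k-V_k|\le e_k:=16^{n-k}e$, starting from $Q_n=V_n$. Where two pieces meet we take the smaller value, so all minima below are attained.

*Backward pass.* Given $Q_{k+1}$, write $\bar e=e_{k+1}$. Let $H$ be the right side of (17) with $Q_{k+1}$ in place of $V_{k+1}$. Then $|H-V_k|\le\bar e$. With one extra variable for $\sqrt x$, the graph of $H$ is described by a formula with a fixed number of variables. So we can evaluate $H$ by bisection, and decide uniform bounds on $H-Q$ for a polynomial $Q$, in polynomial time.

Starting with $E=X_k$, process an interval $E$ as follows.

1. At $2d^2+1$ equally spaced nodes, approximate $H$ within $\bar e$ by multiples of $\bar e$.
2. By linear programming, find a polynomial $Q$ of degree at most $d$ that minimizes the largest deviation from these values.
3. If $|Q-H|\le14\bar e$ throughout $E$, keep $Q$ as a piece of $Q_k$. Otherwise process the two halves of $E$.

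Every kept piece is within $15\bar e\le e_k$ of $V_k$.

Suppose that $V_k$ is within $\bar e$ on $E$ of a polynomial $Q^*$ of degree at most $d$. The node values are then within $3\bar e$ of $Q^*$, so $|Q-Q^*|\le6\bar e$ at the nodes. Thus $|Q-Q^*|\le12\bar e$ and $|Q-H|\le14\bar e$ on $E$, and $Q$ is kept.

Hence an interval is split only if it contains an exceptional point and has length greater than $e/L$. At most $2K$ intervals are split at each depth, and the depth is $O(\log(2+LW/e))$. So $Q_k$ has polynomially many pieces. Their coefficients are computed from the nodes and the rounded values alone, so bit sizes do not accumulate from stage to stage.

*Forward pass.* Given a rational $w_k\in X_k$, consider the least minimizer of $J_k(w_k,\cdot)+Q_{k+1}$ on $Y_k(w_k)$. By bisection, round it down to a multiple of $e/(2L)$. If necessary, raise the result to the left endpoint of $Y_k(w_k)$, which is rational. Call this point $w_{k+1}$. It lies in $Y_k(w_k)$, and bit sizes grow only additively because $B_k$ is affine.

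The function $J_k(w_k,\cdot)+V_{k+1}$ is $2L$-Lipschitz, so

$$J_k(w_k,w_{k+1})+V_{k+1}(w_{k+1})\le V_k(w_k)+2e_{k+1}+e.$$

Summing gives $J(w)\le V_1(w_{\rm init})+3n16^ne=V_1(w_{\rm init})+\varepsilon/2$. Proposition 3.7 accounts for the other half of $\varepsilon$, and (5) gives rational forces. ∎

## 4 Numerical examples

The following calculations can be checked by hand, with $g=9.81$ and SI units.

**Exactness beyond the earlier criteria.** Take the weak car of [1, Section 3.2], with $M=967$, $P=12500$, $\Gamma=0.406$, $c=0.007$, $\mu=0.3$, $h=1$ and $\ell=0$. Then $\bar w\approx19.29$ and $1/p>0.077$. Let a flat road of any length end with eight steps at $22.5^\circ$. On this ramp $r_k\approx3.82>A\approx2.94$, so no speed can be sustained. Both criteria of [1] fail once the limit there exceeds 16 km/h.

On the flat part, the proof of Corollary 3.4 shows that every test keeps $x\ge\bar w$ and $t\ge1/p$. On the ramp, $U_k(x)\ge\min\{x,\bar w\}-0.89$. So at most seven updates have $x<\bar w$, and these have $x>13$. Each lowers $t$ by less than $1/(2\cdot13^{3/2})<0.0107$. Hence $\tau$ stays positive and every test accepts. Whenever it is feasible, the relaxation is exact for all speed limits, initial speeds, $\lambda$ and $\eta$.

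**An ordinary car.** For the unmodified Fiat 500 of [1], with $P=50750$, $\mu=0.7$ and $h=3$, we have $\rho\approx0.82$. Theorem 3.6 applies for every $\lambda\ge4\cdot10^{-5}$, although the road and initial speed it constructs are extreme. With the speed limit $W=1975$ of [1], the ratio in Theorem 3.11 satisfies $R<700$ on every road.

## 5 Conclusions and future developments

Uniform exactness of the SOCP relaxation is decided by at most $n-1$ forward recursions. When it fails, the problem can have a disconnected optimal set, so no convex reformulation with a continuous recovery map covers all roads. Global optimization with polynomial dependence on the number of requested digits remains possible.

The results have limits. A rejected test exhibits an inexact tail problem, but the relaxation may still be exact for one particular initial speed. Theorem 3.11 is a complexity result, and we make no claim about practical speed. It remains open whether its dependence on $R$ can be made logarithmic, and whether it extends to a hard deadline on the travel time.
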